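# Net survival from two life tables under an unknown Archimedean copula: identification threshold and minimax exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Pohar Perme estimator of Laverny, Grafféo and Giorgi allows dependence between causes of death, but it must be given their copula. We study how far this requirement can be lifted when the copula is only known to be Archimedean. As in their model, neither the copula nor the excess mortality varies with the covariates. Take two ordered life tables with initial hazards $\mu_1<\mu_2$, let $\lambda>0$ be the initial excess hazard, and let $\sigma>1$ solve
$$(\lambda+\mu_2)^\sigma=(\lambda+\mu_1)^\sigma+\mu_2^\sigma+\mu_1^\sigma .$$
Suppose that the true model is regular (smooth, with for instance an independence, Frank or Clayton copula) and that $\lambda$ avoids a countable set. Then the net survival is identified among all Archimedean models if and only if $\lambda(\mu_2-\mu_1)\ge\mu_1^2$. It is identified among generators of Hölder smoothness $\beta\ge2$ if and only if $\beta\ge\sigma$. Over a Hölder ball of models with initial excess hazard at least $\lambda$, the minimax risk in uniform norm is $n^{-(\beta-\sigma)_+/(2\beta-1)+o(1)}$, so the parametric rate is out of reach. A third life table restores the identification of a regular model, unless its initial hazard lies in a countable set.

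## 1 Introduction

Cancer registries record when patients die, but rarely give a trustworthy cause. Relative survival analysis compares these records with population life tables in order to recover the net survival, which is the survival function of the time to death from the disease. The standard estimator of Pohar Perme et al. [1] assumes that the two causes of death act independently. Laverny, Grafféo and Giorgi [2] extend it to a specified copula, and their simulations show that a wrong copula can bias it severely. They treat the copula as an input on which the data carry no information. We ask whether this input can be dispensed with, and at what cost.

We keep their setting. Let $E$, $P$ and $C$ be the times to death from the disease, to death from other causes and to censoring, and let $O=E\wedge P$. A covariate $X$ takes each value in $\{1,\dots,K\}$, $K\ge2$, with positive probability. It selects the known life table $S_{P,j}(t)=\mathbb P(P>t\mid X=j)$. The time $C$ is independent of $(X,E,P)$, and follow-up ends at a horizon $\tau$, with $C\le\tau$ and $\mathbb P(C=\tau)>0$. We observe $n$ independent copies of $(X,\ O\wedge C,\ \mathbf 1\{O\le C\})$. The cause of death is never observed.

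As in [2], the net survival $S_E$ and the survival copula of $(E,P)$ given $X$ do not depend on $X$. All the copulas used in [2] are Archimedean, and we assume only this form:
$$(\mathcal H_A):\qquad \mathbb P(O>t\mid X=j)=\phi\big(\phi^{-1}(S_E(t))+\phi^{-1}(S_{P,j}(t))\big),\qquad \phi\text{ unknown}.$$

The closest earlier results concern competing risks with an observed cause. Schwarz et al. [3] identify Archimedean copulas from known margins, and Jimenez and Laverny [4] do so with parametric margins. Hiabu et al. [5] identify a copula parameter from two exclusion restrictions. Tedesco [6, Theorem 2] shows that two groups identify a strict Archimedean copula and both margins, provided that the inverse generator has non-zero slope at one. He also proves the consistency of an estimator, and asymptotic normality in finite-dimensional submodels. When the slope vanishes, [4] and [6] give log-periodic counterexamples, and [6] shows that a third group can remove them. We know of no published analogue when the cause is missing.

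We show that the situation is then different, even though one margin is known. With two life tables, identification can fail at the independence copula itself, against generators with non-zero slope and any prescribed finite number of derivatives. For regular models and generic initial hazards, we find the exact smoothness that is needed. We also prove a minimax lower bound over Hölder balls, and construct an estimator that attains its exponent. Piecewise constant population hazards are allowed throughout.

Three ideas are borrowed. Complex zeros of an exponential polynomial govern uniqueness in Linnik's theorem on identically distributed linear forms [7, Chapter 2]. Locating such zeros through Kronecker's theorem is classical [8]. Ishwaran [9] obtained rates slower than $n^{-1/2}$ in Weibull mixtures, where identification also rests on the behavior near time zero.

Section 2 states the results, Section 3 works out an example, and Section 4 discusses their scope.

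## 2 Relative survival under $(\mathcal H_A)$

This section contains the definitions and the statements. All proofs are in Appendix A.

### 2.1 The critical exponent

Let $\Lambda$, $p_j$ and $o_j$ be minus the logarithms of $S_E$, $S_{P,j}$ and $\mathbb P(O>\cdot\mid X=j)$. We assume the following throughout.

**Life tables.** Each $p_j$ is continuous on $[0,\tau]$, vanishes at $0$, and is $C^\infty$ with positive derivative on each of finitely many closed intervals covering $[0,\tau]$. With $\mu_j=p_j'(0)$, we have $\mu_1<\mu_2$, and $p_1<p_2$ on $(0,\tau]$.

We describe the copula by $f(x)=\phi^{-1}(e^{-x})$, which we also call its generator and which is defined up to a positive factor. The generators are the strictly increasing, locally absolutely continuous functions on $[0,\infty)$ such that $f(0)=0$ and $e^xf'(x)$ is non-decreasing. Independence corresponds to $f(x)=x$. A *model* is a pair $m=(f,\Lambda)$. Wherever $o_j$ is finite, $(\mathcal H_A)$ reads
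$$f(o_j)=f(\Lambda)+f(p_j).\tag{1}$$

Two models are *equivalent* if they give the same $o_1,\dots,o_K$ on $[0,\tau]$, that is, the same law of the data. The net survival of $m$ is *identified* in a class if all the models of that class equivalent to $m$ have the same $\Lambda$ on $[0,\tau]$.

**Definition 1 (Regular model).** A model is *regular* if:

- $f\in C^\infty[0,\infty)$, $f'(0)=1$ and $f''+f'>0$;
- $\Lambda\in C^\infty[0,\tau]$, $\Lambda(0)=0$ and $\Lambda'>0$;
- every $o_j(\tau)$ is finite.

After scaling, the independence, Frank and Clayton ($\theta>-1$) generators satisfy the first condition. We write $\lambda=\Lambda'(0)$ and $\nu_j=\lambda+\mu_j$.

Eliminating $\Lambda$ from (1) shows that the generator of any model equivalent to $m$ is annihilated by the linear operators
$$\mathcal L_jg=g(o_j)-g(o_1)-g(p_j)+g(p_1),\qquad j=2,\dots,K .$$
To leading order as $t\to0$, the operator $\mathcal L_j$ sends $x^z$ to $D_j(z)t^z$, where
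$$D_j(z)=\nu_j^z-\nu_1^z-\mu_j^z+\mu_1^z,\qquad z\in\mathbb C.$$
We abbreviate $\mathcal L=\mathcal L_2$ and $D=D_2$. The zero of $D$ at $z=1$ only reflects the scale of $f$. The obstruction comes from its complex zeros.

**Definition 2 (Critical exponent).** Put $(\alpha_1,\alpha_2,\alpha_3)=(\nu_1,\mu_2,\mu_1)/\nu_2$. The *critical exponent* $\sigma=\sigma(\lambda)$ is the unique real solution of
$$\alpha_1^\sigma+\alpha_2^\sigma+\alpha_3^\sigma=1 .$$
We call $\lambda>0$ *generic* if $\ln\alpha_1,\ln\alpha_2,\ln\alpha_3$ are linearly independent over $\mathbb Q$.

**Lemma 1 (Zeros of $D$).**

1. The function $\sigma$ is continuous and decreases from $\infty$ to $1$ on $(0,\infty)$. We have $\sigma(\lambda)\le2$ if and only if $\lambda(\mu_2-\mu_1)\ge\mu_1^2$. All but countably many $\lambda$ are generic.
2. Every zero of $D$ satisfies $\Re z\le\sigma$, and the inequality is strict if $\lambda$ is generic.
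3. If $\lambda$ is generic, $D$ has zeros $z_k$ such that $\Im z_k\to+\infty$, $\Re z_k\to\sigma$ and $\nu_1^{z_k}-\mu_1^{z_k}\neq\lambda^{z_k}$.

### 2.2 Identification of the excess hazard

For $\beta\ge2$, put $r=\lceil\beta\rceil-1$. On a given interval, let $\|g\|_\beta$ be the largest of the uniform norms of $g',\dots,g^{(r)}$ and the Hölder constant of order $\beta-r$ of $g^{(r)}$. A model is *$\beta$-smooth* if $\|f\|_\beta$ is finite on every bounded interval.

**Theorem 1 (Identification).** Let $m$ be regular.

1. If $D_2,\dots,D_K$ have no common zero with $\Re z\ge2$, the net survival of $m$ is identified among all Archimedean models.
2. If they have no common zero with $\Re z\ge\beta$, where $\beta\ge2$, it is identified among $\beta$-smooth models.

In both cases $f$ is identified up to scale on $[0,o_2(\tau)]$.

Part 1 places no restriction on the competing model, which may be rough, non-strict or tail dependent. For two tables and generic $\lambda$, the condition on the zeros is also necessary.

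**Theorem 2 (Counterexamples).** Let $K=2$, let $m$ be regular with generic $\lambda$, and let $2\le\beta<\sigma(\lambda)$. There is a $\beta$-smooth model $(\tilde f,\tilde\Lambda)$ equivalent to $m$, with $\tilde f'(0)=1$, whose net survival on $[0,\tau]$ differs from that of $m$.

**Corollary 1 (Two and three life tables).** Let $m$ be regular.

1. If $K=2$ and $\lambda$ is generic, the net survival is identified among all Archimedean models if and only if
$$\lambda(\mu_2-\mu_1)\ge\mu_1^2 .$$
For $\beta\ge2$, it is identified among $\beta$-smooth models if and only if $\beta\ge\sigma(\lambda)$.
2. If $K\ge3$, it is identified among all Archimedean models whenever $\mu_3$ avoids a countable set that depends only on $(\lambda,\mu_1,\mu_2)$.

### 2.3 Estimation of the excess hazard

In this subsection $K=2$, and the laws of $X$ and $C$ are fixed. Choose $\beta\ge2$, $\lambda_0>0$, $L>\max(1,\lambda_0)$ and $M>\lambda_0\tau+p_2(\tau)$. Let $\Theta$ be the set of models with $f'(0)=1$ and $\Lambda(0)=0$ such that
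$$\|f\|_\beta\le L\text{ on }[0,M],\qquad \|\Lambda\|_2\le L\text{ on }[0,\tau],\qquad \lambda\ge\lambda_0,\qquad o_2(\tau)\le M .$$
The risk of an estimator $\widehat S$ is
$$R_n(\widehat S,m)=\mathbb E_m\sup_{t\le\tau}\big|\widehat S(t)-e^{-\Lambda(t)}\big|.$$

**Theorem 3 (Lower bound).** Let $m\in\Theta$ be regular, with $\|f\|_\beta<L$, $\|\Lambda\|_2<L$ and $\lambda$ generic. Let $s<\sigma(\lambda)$ and $s\le\beta$. There are $c>0$ and models $m_n\in\Theta$ such that, for all large $n$ and every estimator $\widehat S$,
$$\max\big\{R_n(\widehat S,m),\,R_n(\widehat S,m_n)\big\}\ge c\,n^{-(\beta-s)/(2\beta-1)} .$$

In the proof, $m$ and $m_n$ give exactly the same overall survival after a time of order $h=n^{-1/(2\beta-1)}$. Only the earliest deaths can tell them apart. This suggests measuring the fit of a model by
$$d_h(o,\tilde o)=\max_{j=1,2}\ \sup_{t\le\tau}\frac{|o_j(t)-\tilde o_j(t)|}{t\vee h}.$$

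**Definition 3 (Minimum distance estimator).** Let $\hat o_j$ be the Nelson–Aalen estimator of $o_j$ in group $j$, and let $h=n^{-1/(2\beta-1)}$. Fix a sequence in $\Theta$ whose pairs $(o_1,o_2)$ are uniformly dense among those of $\Theta$. Select its first member whose distance $d_h$ to $\hat o$ is within $1/n$ of the infimum. The estimator $\widehat S_E$ is the net survival of that member.

**Theorem 4 (Upper bound).** There is a constant $A$ such that, for all $n$ and all $m\in\Theta$,
$$R_n(\widehat S_E,m)\le A\,n^{-(\beta-\sigma(\lambda))/(2\beta-1)},$$
where $\lambda$ is the initial excess hazard of $m$.

Here $m$ need not be regular and $\lambda$ need not be generic. The estimator adapts to the unknown value of $\sigma(\lambda)$.

**Corollary 2 (Minimax exponent).** We have
$$\inf_{\widehat S}\ \sup_{m\in\Theta}R_n(\widehat S,m)=n^{-\frac{(\beta-\sigma(\lambda_0))_+}{2\beta-1}+o(1)} .$$
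If $\beta<\sigma(\lambda_0)$, the left-hand side stays bounded away from zero.

Since $\sigma>1$, the exponent is always below $1/2$. When $f$ is known, substituting $\hat o_1$ in (1) gives the rate $n^{-1/2}$. The gap between the two is the cost of not knowing the copula.

## 3 Applications

Consider two groups with constant population hazards of 3% and 4% per year, a constant excess hazard of 2% per year, and independent causes. Since
$$3^3+4^3+5^3=6^3,$$
the critical exponent is exactly $3$. The ratios $\alpha_i$ are $5/6$, $2/3$ and $1/2$, so $\lambda$ is generic by unique factorization.

The counterexamples are explicit here. By Lemma 1, the equation $6^z-5^z=4^z-3^z$ has roots with $2<\Re z<3$ and $5^z-3^z\ne2^z$. Take such a root, a complex number $\xi$ of modulus one and a small $\varepsilon>0$. Set
$$\tilde f(x)=x+\varepsilon\,\Re(\xi x^z)\ \text{ on }[0,0.06\tau],\qquad \tilde f(\tilde\Lambda(t))=\tilde f(0.05t)-\tilde f(0.03t).$$
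Under this dependent model, the overall hazards are exactly 5% and 6% throughout follow-up. No test can distinguish it from the independent model. Yet
$$\tilde f(\tilde\Lambda(t))-\tilde f(0.02t)=\varepsilon\,\Re\big\{\xi\,(5^z-3^z-2^z)(t/100)^z\big\},$$
so $\xi$ can be chosen to change the net survival at any prescribed time in $(0,\tau]$.

For the same life tables, the threshold of Corollary 1 is $\lambda=9\%$, where $3^2+4^2+12^2=13^2$ gives $\sigma=2$. The table lists the minimax exponents $(\beta-\sigma)_+/(2\beta-1)$.

| | $\beta=2$ | $\beta=3$ | $\beta=4$ | $\beta=8$ |
|---|---|---|---|---|
| $\lambda_0=2\%$ | 0 | 0 | 1/7 | 1/3 |
| $\lambda_0=9\%$ | 0 | 1/5 | 2/7 | 2/5 |

## 4 Discussion

In the model of [2], the data do carry information on an Archimedean copula. With two life tables, the number $\sigma$ measures how much. It tends to infinity as the excess hazard decreases, so the problem is hardest for indolent diseases. The proof of Theorem 4 shows the mechanism: an error on the generator at scale $h$ can be multiplied by $h^{-\sigma}$ before it reaches the times of interest.

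The positive results rely on the groups sharing their excess mortality and their copula. This is doubtful across ages, and may be more defensible across a binary stratifier of the life table at a fixed age. That is the two-table setting. The negative results hold a fortiori when this assumption is weakened.

Several questions remain open. We determine the minimax exponent, but not the factor $n^{o(1)}$. The counterexamples are small oscillating perturbations, and we make no claim about the size of the ambiguity in a given registry. The estimator depends on $\Theta$ and serves to prove attainability; we have not implemented it. True generators with $f'(0)=0$, such as Gumbel's, are not covered. Finally, Theorem 4 still applies to a pair of tables when $K\ge3$, but we do not know the optimal rate in that case.

## Appendix A. Proofs and secondary statements

### A.1 Preliminaries

The symbols $\lesssim$ and $\asymp$ denote inequalities up to constants. Consider a model that is regular or belongs to $\Theta$. In the second case, the constants below are uniform over $\Theta$.

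Put $x^*=o_2(\tau)$. Since $e^xf'(x)\ge f'(0)=1$, we have $f'\asymp1$ and $f(x)=x+O(x^2)$ on $[0,x^*]$, and on $[0,M]$ for a model of $\Theta$. The function $\Lambda(t)=\lambda t+O(t^2)$ is non-decreasing, so $\Lambda(t)\asymp t$. Equation (1) then gives
$$o_j=\nu_jt+O(t^2),\qquad o_2-o_1\asymp p_2-p_1\asymp t,\qquad o_2-p_2\asymp\Lambda\asymp t .$$

The function $o_2$ is continuous and strictly increasing. On $[0,x^*]$, define
$$a_1=o_1\circ o_2^{-1},\quad a_2=p_2\circ o_2^{-1},\quad a_3=p_1\circ o_2^{-1},\qquad \mathcal Ag=g\circ a_1+g\circ a_2-g\circ a_3 .$$
For some constants $0<c_0<q<1$,
$$c_0x\le a_i(x)\le qx,\qquad a_i(x)=\alpha_ix+O(x^2),\qquad (\mathcal Lg)\circ o_2^{-1}=g-\mathcal Ag.\tag{2}$$
In a regular model, the $o_j$ and $a_i$ are piecewise $C^\infty$ with positive derivatives. In particular, they are $C^\infty$ on a closed interval starting at $0$.

Write $\vartheta=x\,d/dx$. Let $a$ and $\kappa$ be smooth near $0$, with $a(0)=0$, $a'(0)>0$ and $\kappa(0)=1$. We have $\vartheta(w\circ a)=(xa'/a)\,(\vartheta w)\circ a$, and $xa'/a$ is smooth with value $1$ at $0$. By induction,
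$$\vartheta^l(\kappa\cdot w\circ a)=(\vartheta^lw)\circ a+\sum_{l'\le l}O(x)\,(\vartheta^{l'}w)\circ a,\tag{3}$$
where the coefficients $O(x)$ do not depend on $w$.

### A.2 Proof of Lemma 1

*Part 1.* The sum $\sum_i\alpha_i^s$ decreases strictly to $0$ in $s$ and exceeds $1$ at $s=1$. Hence $\sigma>1$, and $\sigma$ is continuous in $\lambda$. For $s>1$, the inequality $\sigma\le s$ is equivalent to
$$(\lambda+\mu_2)^s-(\lambda+\mu_1)^s\ge\mu_1^s+\mu_2^s .$$
The left-hand side increases in $\lambda$ from $\mu_2^s-\mu_1^s$ to infinity. This gives the monotonicity and the limits. Taking $s=2$ gives the stated criterion.

For a non-zero integer vector $(k_1,k_2,k_3)$,
$$\sum_ik_i\ln\alpha_i=k_1\ln(\lambda+\mu_1)-(k_1+k_2+k_3)\ln(\lambda+\mu_2)+k_2\ln\mu_2+k_3\ln\mu_1 .$$
This analytic function of $\lambda$ is constant only if $k_1=0$ and $k_3=-k_2$, and it then equals $k_2\ln(\mu_2/\mu_1)\ne0$. It therefore has at most countably many zeros.

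*Part 2.* Put $F(z)=D(z)/\nu_2^z=1-\alpha_1^z-\alpha_2^z+\alpha_3^z$. At a zero we have $1\le\sum_i\alpha_i^{\Re z}$, so $\Re z\le\sigma$. If $z=\sigma+i\omega$ is a zero, equality in the triangle inequality forces $\alpha_1^{i\omega}=\alpha_2^{i\omega}=1$ and $\alpha_3^{i\omega}=-1$. Then $\omega\ne0$ and $\ln\alpha_1/\ln\alpha_2$ is rational, so $\lambda$ is not generic.

*Part 3.* By Kronecker's theorem, there are $\omega_k\to\infty$ with $(\alpha_1^{i\omega_k},\alpha_2^{i\omega_k},\alpha_3^{i\omega_k})\to(1,1,-1)$. Thus $F(z+i\omega_k)\to1-\sum_i\alpha_i^z$ locally uniformly. The limit has an isolated zero at $\sigma$. Hurwitz's theorem provides zeros $z_k$ of $F$ with $z_k-i\omega_k\to\sigma$. Since $\mu_1/\nu_1=\alpha_3/\alpha_1$,
$$|\nu_1^{z_k}-\mu_1^{z_k}|\to\nu_1^\sigma+\mu_1^\sigma>\lambda^\sigma=\lim_k|\lambda^{z_k}| .$$
It remains to discard finitely many $k$. ∎

### A.3 Proof of Theorem 1

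**Lemma 2 (Flatness at the origin).** Let $m$ be regular, and let $\tilde f$ be a generator with $\mathcal L\tilde f=0$. For some constant $c$, we have $\tilde f-cf=O(x^2)$ as $x\to0$. If $\tilde f$ is $\beta$-smooth, then $\tilde f-cf=O(x^\beta)$.

*Proof.* We use right derivatives. Write $\tilde f'(x)=e^{-x}w(x)$, where $w$ is non-negative and non-decreasing. Then $H(x)=\tilde f(x)+w(1)x^2/2$ is convex on $[0,1]$ with bounded derivative, and $\mathcal LH=O(t^2)$. Since $o_2-o_1=p_2-p_1+O(t^2)$, this gives
$$\int_0^{p_2-p_1}\big\{H'(o_1+y)-H'(p_1+y)\big\}\,dy=O(t^2).$$
The integrand is non-negative. Put $\delta=\frac12\min(\lambda,\mu_2-\mu_1)$ and keep only the range $y\le\delta t$. For small $t$, we obtain
$$H'(o_1)-H'(p_1+\delta t)\lesssim t .$$

Choose $q_0$ with $(\mu_1+\delta)/\nu_1<q_0<1$. Then $p_1+\delta t\le q_0o_1$ for small $t$, so $H'(x)-H'(q_0x)\lesssim x$ for small $x$. Summing over $x,q_0x,q_0^2x,\dots$ gives $0\le H'(x)-H'(0+)\lesssim x$. The first claim follows, with $c=H'(0+)$.

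If $\tilde f$ is $\beta$-smooth, then $u=\tilde f-cf=\sum_{l=2}^rc_lx^l+O(x^\beta)$. For integers $l\ge2$,
$$D(l)=l\int_{\mu_1}^{\mu_2}\big\{(\lambda+y)^{l-1}-y^{l-1}\big\}\,dy\ \ge\ l\lambda^{l-1}(\mu_2-\mu_1)>0.\tag{4}$$
A first non-zero coefficient $c_l$ would give $\mathcal Lu=c_lD(l)t^l+o(t^l)$, which contradicts $\mathcal Lu=0$. ∎

**Lemma 3 (Uniqueness).** Let $m$ be regular. Let $u$ be continuous on $[0,\infty)$, with $u=O(x^\beta)$ at $0$ and $\mathcal L_ju=0$ for every $j$. If the $D_j$ have no common zero with $\Re z\ge\beta$, then $u=0$ on $[0,x^*]$.

*Proof.* Take $t_0>0$ such that all the $p_j$ and $o_j$ are smooth on $[0,t_0]$. Let $v$ be the product of $u$ and a smooth cutoff that equals $1$ near $0$ and is supported in $[0,\min_jp_j(t_0))$. Put
$$V(z)=\int_0^\infty v(x)x^{-z-1}\,dx .$$
Call a function *tame* on a half-plane $\Re z<s$ if it is holomorphic there and grows at most polynomially on each closed vertical strip in it. The function $V$ is tame on $\Re z<\beta$. We show that it extends tamely to every such half-plane, and then deduce that $u$ vanishes.

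*Step 1: an identity for $V$.* Let $b$ be one of the $o_j$ or $p_j$. Write $b^{-1}(x)=xe^{\rho(x)}/b'(0)$, where $\rho$ is real and smooth and $\rho(0)=0$. For $\Re z<\beta$,
$$\int_0^{t_0}v(b(t))\,t^{-z-1}dt=b'(0)^z\int_0^\infty v(x)x^{-z-1}e^{-z\rho(x)}\big(1+x\rho'(x)\big)\,dx .$$
For every $N\ge1$, Taylor's formula gives
$$e^{-z\rho(x)}\big(1+x\rho'(x)\big)=1+\sum_{l=1}^{N-1}Q_l(z)x^l+x^NR(x,z).$$
The $Q_l$ are polynomials. The remainder $R$ is entire in $z$, and is $O(1+|z|^N)$ on vertical strips, uniformly on the support of $v$.

The function $\mathcal L_jv$ vanishes near $t=0$. Hence $\int_0^{t_0}(\mathcal L_jv)\,t^{-z-1}dt$ is entire and bounded on vertical strips. Adding its four terms gives
$$D_j(z)V(z)=\sum_{l=1}^{N-1}Q_{j,l}(z)V(z-l)+H_{j,N}(z),\tag{5}$$
where the $Q_{j,l}$ and $H_{j,N}$ are tame on $\Re z<\beta+N$.

*Step 2: continuation.* Suppose that $V$ is tame on $\Re z<\beta+N-1$. By (5), each $D_jV$ extends tamely to $\Re z<\beta+N$. At every point with $\Re z\ge\beta$, some $D_j$ is non-zero. So $V$ extends holomorphically to this half-plane.

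To control its growth, fix a closed strip in the half-plane, and a positive $r_0$ smaller than the distance from the strip to the boundary. For $z_0$ in the strip,
$$D(z_0+w)=\xi_1\nu_2^w+\xi_2\nu_1^w+\xi_3\mu_2^w+\xi_4\mu_1^w,$$
where $\xi$ lies in a fixed compact set on which $\xi_1\ne0$. No function of this compact family vanishes identically, because $\nu_2$ is strictly the largest base. Each therefore has a zero-free circle $|w|=r_1\le r_0$.

By continuity in $\xi$ and compactness, there is $c>0$ such that every $z_0$ in the strip is the center of a circle of radius at most $r_0$ on which $|D|\ge c$. The maximum principle on that circle transfers the polynomial bound from $DV$ to $V$. By induction on $N$, the function $V$ is entire and grows polynomially on every vertical strip.

*Step 3: vanishing.* Fix $s>\max(\sigma,\beta)$ and an integer $k\ge2$ with $|V(s+i\omega)|\lesssim(1+|\omega|)^{k-2}$. For $\varphi\in C_c^\infty(0,\infty)$, put
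$$\Phi(z)=\int\varphi(x)x^{z}\,\frac{dx}x,\qquad \|\varphi\|_*=\sum_{l\le k}\int x^s|\vartheta^l\varphi|\,\frac{dx}x .$$
The function $\Phi$ decreases rapidly on vertical strips. Apply Mellin inversion to $\varphi$ on the line $\Re z=0$, and shift the contour to $\Re z=s$. Integration by parts in $\Phi$ then gives
$$\Big|\int v\varphi\,\frac{dx}x\Big|=\frac1{2\pi}\Big|\int V(s+i\omega)\Phi(s+i\omega)\,d\omega\Big|\lesssim\|\varphi\|_* .\tag{6}$$

Take $x_0$ so small that $v=u$ and the $a_i$ are smooth on $[0,x_0]$. Let $b_i=a_i^{-1}$. The adjoint of $\mathcal A$ for the measure $dx/x$ is
$$\mathcal A^*\varphi=\sum_i\pm\,(xb_i'/b_i)\ \varphi\circ b_i ,$$
with signs $+,+,-$ and each term extended by zero. It preserves $C_c^\infty(0,x_0)$. By (3) and a change of variables,
$$\|\mathcal A^*\varphi\|_*\le\Big(\sum_i\alpha_i^s+O(x_0)\Big)\|\varphi\|_* .$$
Since $s>\sigma$, this factor is below $1$ for small $x_0$. As $u=\mathcal Au$, the bound (6) gives
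$$\int u\varphi\,\frac{dx}x=\int u\,(\mathcal A^*)^N\varphi\,\frac{dx}x\ \longrightarrow\ 0\qquad(N\to\infty).$$
Thus $u=0$ on $[0,x_0]$. By (2), the equation $u=\mathcal Au$ extends this to $[0,x_0/q]$, and after finitely many steps to $[0,x^*]$. ∎

*Proof of Theorem 1.* Let $(\tilde f,\tilde\Lambda)$ be equivalent to $m$. Apply Lemmas 2 and 3 to $u=\tilde f-cf$, with $\beta=2$ in part 1. They give $\tilde f=cf$ on $[0,x^*]$. Therefore
$$\tilde f(\tilde\Lambda)=\tilde f(o_1)-\tilde f(p_1)=cf(\Lambda)=\tilde f(\Lambda).$$
Since $\tilde f$ is strictly increasing, $\tilde\Lambda=\Lambda$. ∎

### A.4 Proofs of Theorems 2 and 3 and of Corollary 1

**Lemma 4 (An invisible direction).** Let $K=2$, and let $m$ be regular with generic $\lambda$. Let $s<\sigma$, and let $k\ge2$ be an integer. There is a real $g\in C^k(0,\infty)$, vanishing for large $x$, such that:

- (a) $|g^{(l)}(x)|\lesssim x^{s-l}$ for $0\le l\le k$;
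- (b) $\mathcal Lg=0$ on $(0,\tau]$;
- (c) $g(o_1)-g(p_1)$ is $C^2$ on $(0,\tau]$;
- (d) $\gamma=g(o_1)-g(p_1)-g(\Lambda)$ is not identically zero.

*Proof.* Increasing $s$ strengthens the statement, so assume $s>\sigma-1$. Take a small $x_0$, and consider the Banach space of complex functions $w\in C^k(0,x_0]$ with finite norm
$$\sum_{l\le k}\ \sup_{x\le x_0}x^{-s-1}|\vartheta^lw(x)| .$$
By (3), the norm of $\mathcal A$ on this space is at most $\sum_i\alpha_i^{s+1}+O(x_0)$. We fix $x_0$ so that it is below $1$.

Let $z$ be a zero from part 3 of Lemma 1, with $\Re z>s$ and $\Im z>0$. Since $D(z)=0$, the function $\mathcal Ax^z-x^z$ is $x^{z+1}$ times a smooth function, so it belongs to the space. Put
$$g_z=x^z+(I-\mathcal A)^{-1}(\mathcal Ax^z-x^z).$$
On $(0,x_0]$, this function satisfies $g_z=\mathcal Ag_z$, the bounds (a), and $g_z=x^z+O(x^{s+1})$.

Because $a_i(x)\le qx$, the equation $g_z=\mathcal Ag_z$ extends $g_z$ to $(0,x^*]$ in finitely many steps. The extension is continuous and piecewise $C^k$. At each step, its new breakpoints are breakpoints of the $a_i$, or preimages under the $a_i$ of earlier breakpoints. They therefore lie in a finite set that does not depend on $z$.

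Consider real linear combinations of the functions $\Re g_z$. Being $C^k$ on $(0,x^*]$ and satisfying (c) amount to the vanishing of a fixed finite number of jumps, and these are linear conditions. Infinitely many zeros $z$ are available. Hence some finite combination $g=\sum_lc_l\Re g_{z_l}$, with distinct $z_l$ and non-zero $c_l$, meets all the conditions. Extend it to a $C^k$ function that vanishes for large $x$. Properties (a), (b) and (c) hold.

Finally, as $t\to0$,
$$\gamma(t)=\sum_lc_l\,\Re\big\{(\nu_1^{z_l}-\mu_1^{z_l}-\lambda^{z_l})\,t^{z_l}\big\}+O(t^{s+1}).$$
Let $s_0=\min_l\Re z_l$, so that $s_0<s+1$. Then $t^{-s_0}\gamma(t)$ is a non-zero trigonometric sum in $\ln t$, plus $o(1)$. Such a sum has positive mean square and does not tend to zero. This proves (d). ∎

**Lemma 5 (Perturbed models).** Let $K=2$ and let $m$ be regular. Let $u\in C^2[0,\infty)\cap C^{r+1}(0,\infty)$ vanish beyond a fixed point, and suppose that $u(o_1)-u(p_1)\in C^2[0,\tau]$ and
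$$|u^{(l)}(x)|\le A_0x^{\beta-l},\qquad 0\le l\le r+1 .$$
Define $\tilde f=f+\varepsilon u$ and $\tilde\Lambda=\tilde f^{-1}\big(\tilde f(o_1)-\tilde f(p_1)\big)$. Uniformly over such $u$, for small $\varepsilon>0$, this is a model with $\tilde f'(0)=1$, $\tilde\Lambda'(0)=\lambda$ and $\|\tilde f-f\|_\beta+\|\tilde\Lambda-\Lambda\|_2\lesssim\varepsilon$. Moreover $\tilde o_1=o_1$, and
$$\tilde f(\tilde\Lambda)+\tilde f(p_2)=\tilde f(o_2)-\varepsilon\mathcal Lu,\qquad \tilde f(\tilde\Lambda)-\tilde f(\Lambda)=\varepsilon\big\{u(o_1)-u(p_1)-u(\Lambda)\big\}.\tag{7}$$

*Proof.* Let $x<x'$. If $x'\le2x$, the mean value theorem gives $|u^{(r)}(x')-u^{(r)}(x)|\le A_0(x'-x)^{\beta-r}$. If $x'>2x$, both values are at most $2A_0(x'-x)^{\beta-r}$ in modulus. Thus $\|u\|_\beta\lesssim1$.

Since $\beta\ge2$, the functions $u'$ and $u''$ are bounded and $u(0)=u'(0)=0$. So $\tilde f'(0)=1$, and $\tilde f''+\tilde f'>0$ for small $\varepsilon$. Hence $\tilde f$ is a generator.

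Next, $\tilde f(\tilde\Lambda)=f(\Lambda)+\varepsilon\{u(o_1)-u(p_1)\}$. Differentiating twice shows that $\tilde\Lambda-\Lambda=O(\varepsilon)$ in $C^2[0,\tau]$ and that $\tilde\Lambda'(0)=\lambda$. In particular $\tilde\Lambda$ is increasing, and we continue it beyond $\tau$ as any cumulative hazard. The remaining identities follow from the definition of $\tilde\Lambda$ and from (1). ∎

*Proof of Theorem 2.* Take $g$ from Lemma 4 with $\beta<s<\sigma$ and $k=r+1$, and apply Lemma 5 with $u=g$. Since $\mathcal Lg=0$, the first identity in (7) gives $\tilde o_2=o_2$. The second identity and (d) give $\tilde\Lambda\ne\Lambda$. ∎

*Proof of Corollary 1.* Part 1 combines Theorems 1 and 2 with Lemma 1.

For part 2, note that $D$ has at most countably many zeros. Let $z$ be one with $\Re z\ge2$. The map $\mu\mapsto(\lambda+\mu)^z-\mu^z$ is analytic on $(0,\infty)$. Its derivative $z\{(\lambda+\mu)^{z-1}-\mu^{z-1}\}$ is non-zero, because the two powers have different moduli. So $D_3(z)=0$ for at most countably many $\mu_3$. Outside the union of these sets, part 1 of Theorem 1 applies. ∎

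*Proof of Theorem 3.* Take $g$ from Lemma 4 with the given $s$ and $k=r+1$. Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put
$$h=n^{-1/(2\beta-1)},\qquad u(x)=h^{\beta-s}\chi(x/h)\,g(x).$$
Because $s\le\beta$,
$$|u^{(l)}(x)|\lesssim h^{\beta-s}x^{s-l}\,\mathbf 1\{x\ge h\}\le x^{\beta-l},$$
uniformly in $n$. For large $n$, the cutoff acts only before the first breakpoint of the life tables, so $u(o_1)-u(p_1)$ is $C^2$. Let $m_n$ be the model of Lemma 5, with a small $\varepsilon$ that does not depend on $n$.

*The laws are close.* If $p_1(t)\ge2h$, then $\mathcal Lu(t)=h^{\beta-s}\mathcal Lg(t)=0$. Thus $\tilde o_2=o_2$ on $[A_1h,\tau]$ for a constant $A_1$. Together with Lemma 5, this shows that $m_n\in\Theta$.

On $[0,A_1h]$ we have $|\mathcal Lu|\lesssim h^\beta$ and $|(\mathcal Lu)'|\lesssim h^{\beta-1}$. The identity $\tilde f(\tilde o_2)=\tilde f(o_2)-\varepsilon\mathcal Lu$ and its derivative give
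$$|\tilde o_2-o_2|\lesssim\varepsilon h^\beta,\qquad|\tilde o_2'-o_2'|\lesssim\varepsilon h^{\beta-1}.$$
The two laws of $(X,O\wedge\tau)$ therefore differ only on $\{2\}\times[0,A_1h]$. There, their densities are bounded below and differ by $O(\varepsilon h^{\beta-1})$. Their $\chi^2$ divergence is $O(\varepsilon^2h^{2\beta-1})=O(\varepsilon^2/n)$.

An observation is almost surely a function of $(X,O\wedge\tau)$ and the independent time $C$. Hence the Kullback–Leibler divergence between the two laws of the sample is $O(\varepsilon^2)$. By Pinsker's inequality, their total variation distance is at most $1/2$ for small $\varepsilon$.

*The targets are separated.* Fix $t_1>0$ with $\gamma(t_1)\ne0$. For large $n$, the second identity in (7) gives
$$|\tilde\Lambda(t_1)-\Lambda(t_1)|\asymp\varepsilon h^{\beta-s}|\gamma(t_1)| .$$
The uniform distance $\delta_n$ between the two net survival functions is thus at least a constant times $h^{\beta-s}$. By Le Cam's two-point argument [10, Chapter 2], the two risks of any estimator add up to at least $\delta_n/2$. ∎

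### A.5 Proofs of Theorem 4 and of Corollary 2

**Lemma 6 (Stability).** There is $h_0>0$ such that, uniformly over $m,\tilde m\in\Theta$ and $0<h\le h_0$,
$$\sup_{t\le\tau}|\tilde\Lambda(t)-\Lambda(t)|\lesssim h^{1-\sigma}\big\{h^{\beta-1}+d_h(o,\tilde o)\big\},$$
where $\sigma=\sigma(\lambda)$ is the critical exponent of $m$.

*Proof.* The exponent $\sigma$ stays in the compact subset $[\sigma(L),\sigma(\lambda_0)]$ of $(1,\infty)$. Put $\eta=h^{\beta-1}+d_h(o,\tilde o)$ and $g=\tilde f-f$, and let $\mathcal L$ be the operator of $m$. Equation (1) for the two models gives
$$\mathcal Lg=\{\tilde f(o_2)-\tilde f(\tilde o_2)\}-\{\tilde f(o_1)-\tilde f(\tilde o_1)\},\qquad\text{so}\qquad|\mathcal Lg(t)|\lesssim\eta\,(t\vee h).\tag{8}$$

*Step 1: the interval $[0,h]$.* Since $g(0)=g'(0)=0$, we can write $g(x)=\sum_{l=2}^rc_lx^l+O(x^\beta)$. Put $B=\max_l|c_l|h^l$, with $B=0$ if the sum is empty. For $y\in[0,1]$,
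$$\mathcal Lg(hy)=\sum_{l=2}^rc_lh^lD(l)\,y^l+O(hB+h^\beta).$$
By (4), the $D(l)$ are bounded below over $\Theta$. All norms on polynomials of degree at most $r$ are equivalent, so (8) yields $B\lesssim\eta h+hB$. For small $h_0$, it follows that $B\lesssim\eta h$. Hence $|g|\lesssim\eta h$ on $[0,h]$.

*Step 2: propagation.* For $y\ge h$, put
$$W(y)=\sup\big\{x^{-\sigma}|g(x)|:\ c_0h\le x\le y\wedge x^*\big\}.$$
Step 1 gives $W(h)\lesssim\eta h^{1-\sigma}$. Let $y<x\le(y/q)\wedge x^*$. By (2), each $a_i(x)$ lies in $[c_0h,y]$, and
$$\sum_i\big(a_i(x)/x\big)^\sigma=\sum_i\alpha_i^\sigma+O(x)=1+O(y).$$
By (2) and (8), we also have $|g(x)|\le\sum_i|g(a_i(x))|+O(\eta x)$. Therefore, for a constant $A_2$,
$$W(y/q)\le(1+A_2y)\,W(y)+A_2\,\eta\,y^{1-\sigma}.$$

Iterate this along the points $y_k=hq^{-k}\le x^*$. The product of the factors $1+A_2y_k$ is bounded, and $\sum_ky_k^{1-\sigma}\lesssim h^{1-\sigma}$. We conclude that $|g|\lesssim\eta h^{1-\sigma}$ on $[0,x^*]$.

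*Step 3: the excess hazard.* By (1),
$$\tilde f(\tilde\Lambda)-\tilde f(\Lambda)=\tilde f(\tilde o_1)-\tilde f(o_1)+g(o_1)-g(p_1)-g(\Lambda).$$
The right-hand side is $O(\eta h^{1-\sigma})$, and $\tilde f'\ge e^{-M}$ on $[0,M]$. ∎

*Proof of Theorem 4.* The risk is at most $1$, so we may assume that $h\le h_0$. Let $Y_j(t)$ be the number at risk in group $j$. The process
$$Z_j(t)=\hat o_j(t)-\int_0^t\mathbf 1\{Y_j>0\}\,do_j$$
is a martingale with predictable variation $\int_0^t\mathbf 1\{Y_j>0\}\,Y_j^{-1}\,do_j$ [11, Section IV.1].

The variable $Y_j(t)$ is binomial, with success probability bounded below over $t\le\tau$ and $m\in\Theta$. Hence
$$\mathbb E\big[\mathbf 1\{Y_j>0\}/Y_j\big]\le2\,\mathbb E\big[1/(Y_j+1)\big]\lesssim1/n .$$
Doob's inequality gives $\mathbb E\sup_{t'\le t}Z_j(t')^2\lesssim t/n$. Splitting $[0,\tau]$ at the points $2^kh$, we get
$$\mathbb E\sup_{t\le\tau}\frac{Z_j(t)^2}{(t\vee h)^2}\lesssim\sum_{k\ge0}\frac{2^kh}{n\,(2^kh)^2}\lesssim\frac1{nh}=h^{2\beta-2}.$$

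Moreover $|\hat o_j-o_j-Z_j|\lesssim t\,\mathbf 1\{Y_j(\tau)=0\}$, and this event has exponentially small probability. Thus $\mathbb E\,d_h(\hat o,o)\lesssim h^{\beta-1}$.

The selected model $\tilde m$ satisfies $d_h(o,\tilde o)\le2d_h(\hat o,o)+1/n$, and $1/n\le h^{\beta-1}$. Lemma 6 now gives
$$R_n(\widehat S_E,m)\lesssim h^{\beta-\sigma}=n^{-(\beta-\sigma)/(2\beta-1)}.\qquad∎$$

*Proof of Corollary 2.* The upper bound follows from Theorem 4, the monotonicity of $\sigma$ and the trivial bound $1$.

For the lower bound, take any $s<\sigma(\lambda_0)$ with $s\le\beta$. By Lemma 1, there is a generic $\lambda>\lambda_0$ so close to $\lambda_0$ that $s<\sigma(\lambda)$, $\lambda<L$ and $\lambda\tau+p_2(\tau)\le M$. Apply Theorem 3 to the model $f(x)=x$, $\Lambda(t)=\lambda t$. Letting $s$ increase to $\min\{\beta,\sigma(\lambda_0)\}$ gives the exponent. If $\beta<\sigma(\lambda_0)$, the choice $s=\beta$ gives a constant lower bound. ∎
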